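\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{\sc Matching of Likes under Nontrivial Updating Alone: Tight Bounds on the Loss in Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Dimitrov and Majumdar (2025), $n$ firms of known quality are matched with $n$ workers of private quality, and a lie is deterred only if it creates a blocking pair. Firms treat reports as upper bounds on types. A firm that catches its own worker in a lie infers that the lie paid off (nontrivial updating). If firms draw no further inference, the assortative rule is not implementable once $n\ge3$ and there are at least $n+2$ types. We determine, up to a constant factor, how close an incentive compatible mechanism can come to it. When types are distinct uniform draws from at least $n^3$ values, the least average distance between a worker's firm and her assortative firm is $\Theta(\sqrt n\,(\log n)^{3/2})$ ranks. The lower bound allows arbitrary matching rules and announcements. The mechanism attaining it tells each firm only the report of its own worker. If the type probabilities may differ from uniform by a relative error $\eta\le1/2$, the optimal worst-case distance is $\Theta(n\gamma\log(1/\gamma))$, where $\gamma=\eta+\sqrt{(\log n)/n}$.
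\end{abstract}

\section{Introduction}

When all agents agree on who is better, the only stable matching in the sense of \citet{GS} is the assortative one. If workers' qualities are private and there are no transfers, a clearinghouse that sorts workers by their reports invites them to exaggerate. \citet{DM}, henceforth DM, propose that the threat of blocking can remove this temptation. A firm learns the true type of the worker it hires. If she has lied, and the firm can name a better worker who is held by a worse firm, the match falls apart.

The difficulty is that the firm must be \emph{certain} about the other worker, whose report may also be inflated. DM supply this certainty through \emph{nontrivial updating}: a firm that detects a lie considers only those type assignments at which the lie would have paid. Their main theorem states that, under this assumption, the assortative rule is incentive compatible when all reports are announced.

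Their proof also uses a second inference. In the induction step (Subcase A(ii) of their Appendix A), the firm discards every assignment at which the same lie has already been shown to be blocked. This does not follow from nontrivial updating, and Example~\ref{ex1} shows that the theorem fails without it. The theorem is thus best read as a result about firms that iterate such deletions, up to $n-1$ times. We ask how much sorting can be obtained from the stated assumption alone, which requires a single step of reasoning.

To answer this, we allow every matching rule and every form of announcement. We measure a mechanism by the average number of ranks between a worker's firm and her assortative firm. Suppose that types are distinct uniform draws from at least $n^3$ values. Without nontrivial updating, this distance is of order $n$ for every incentive compatible mechanism (Proposition~\ref{noupdate}). With it, the optimum is
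\[
\Theta\big(\sqrt n\,(\log n)^{3/2}\big).
\]
So one step of reasoning yields asymptotically perfect sorting, at a rate that cannot be improved. The upper bound (Theorem~\ref{upper}) tells each firm only the report of its own worker, an announcement that DM show to be insufficient for exact sorting. The lower bound (Theorem~\ref{lower}) holds even if every report is published. Additional disclosure can therefore improve the loss by at most a constant factor.

Incentive compatibility is required at every type assignment, and firms never use the distribution of types. The designer does use it, and our theorems determine how accurately it must be known. If each type's probability may differ from uniform by a relative error $\eta\le1/2$, the optimal worst-case distance is $\Theta(n\gamma\log(1/\gamma))$ with $\gamma=\eta+\sqrt{(\log n)/n}$. In particular, for a fixed $\eta>0$ it remains proportional to $n$.

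\subsection{Two Examples}

The first example shows why the assortative rule fails. The second shows the idea behind our mechanism.

\begin{example}\label{ex1}
There are three workers, and the possible types are $1<2<3<4<5$. The true types are $(4,3,2)$ and the third worker reports $5$. The assortative rule gives her the best firm. That firm sees all the reports, $(4,3,5)$, and her true type, $2$. It concludes that she has overtaken somebody, but it cannot say whom. The assignments $(4,1,2)$ and $(1,3,2)$ both lie below the reports, and the lie pays at both. The first prevents a block with the second worker, and the second prevents a block with the first. The other firms have detected nothing and do not block either. The lie succeeds.
\end{example}

\begin{example}\label{ex2}
Call a type or a report \emph{high} if it reaches a given threshold, and form two committees of workers, $\{k_1,k_2\}$ and $\{k_3,k_4\}$. Another worker $j$ may gain from a high report only when each committee contains a high report and some committee contains exactly one. Suppose that $j$ is low but reports high, and that $k_2$ is the only committee member who reports low. The firm of $j$ infers from the lie that each committee has a truly high member. Reports are upper bounds, so $k_2$ is not high. Hence $k_1$ is, whoever else may have lied. If the mechanism has placed $k_1$ at a worse firm, the lie is blocked.

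The condition on the committees can be made to hold almost always. If half of all workers are high, a committee of size $\ell$ is $\ell$ times as likely to have exactly one high member as to have none. With a suitable number of large committees, the first event occurs somewhere and the second nowhere.
\end{example}

\subsection{Related Literature}

The closest work is DM, whose notions of blocking and manipulation we adopt. They consider only the assortative rule and give no quantitative bounds. Stability with one-sided private information is studied by \citet{LMPS} with transfers and by \citet{Bik} without them. Both papers iterate the inferences that firms draw, and \citet{Pom} derives the concept of \citet{LMPS} from forward induction. \citet{CCO} show that the existence of stable mechanisms under interdependent values depends on what agents observe. In \citet{MZ}, types are verified after the allocation and the designer imposes a penalty. Here the only penalty is a block, which the firm must be able to justify from its own information.

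Our construction borrows three ideas. \citet{Gal} uses disjoint tribes of logarithmic size to build a monotone Boolean function that is almost constant and yet almost always has a pivotal coordinate. Example~\ref{ex2} is the dual of this construction. Random overlapping clauses of size about $\sqrt n$ go back to \citet{Tal}. Splitting the agents into groups, each governed by the reports of another, is standard in impartial selection \citep{AFPT,HM}. What we add is the link between incentive compatibility and pivotality, a mechanism built on that link, and matching bounds for the resulting extremal problem.

Section~\ref{prelim} sets out the model. Section~\ref{witness} constructs the mechanism, Section~\ref{limits} gives the lower bound, and Section~\ref{concl} concludes. The estimates behind the two theorems are in the Appendix.

\section{Preliminaries}\label{prelim}

The firms are $1,\dots,n$, and $J$ is a set of $n$ workers with a fixed order that is used to break ties. Logarithms are natural unless a base is shown, and inequalities between vectors are coordinatewise.

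\medskip\noindent\textsc{Types and Preferences:}
Every worker prefers firms with lower indices. Workers' types lie in $T=\{1,\dots,L\}$, and every firm prefers higher types. The set $\W\subset T^J$ of \emph{type assignments} consists of the vectors with distinct entries. As individual rationality requires in DM, everybody is matched.

\medskip\noindent\textsc{Mechanisms:}
A \emph{mechanism} $\langle\sigma,\alpha\rangle$ maps each report profile $r\in T^J$ to a public matching $\sigma(r)$ and a message $\alpha_i(r)$ for each firm $i$. We write $\sigma_j(r)$ for the firm of worker $j$, and $\sigma^*$ for the assortative rule. Messages are arbitrary, except that each includes the report of the firm's own worker. Withholding that report would only enlarge the information sets below, so our negative results also cover mechanisms that withhold it.

A report $t$ is \emph{profitable} for $j$ at $w\in\W$ if $\sigma_j(w_{-j},t)<\sigma_j(w)$.

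\medskip\noindent\textsc{Information Sets:}
Let $w\in\W$ be the true assignment, let $r\ge w$ be the reports, and let $j$ be the worker of firm $i$. The \emph{information set} $\Pi_i(w,r)$ consists of all $w'\in\W$ such that
\begin{enumerate}
\item[(i)] $w'(j)=w(j)$;
\item[(ii)] $w'\le r'$ for some $r'$ with $\sigma(r')=\sigma(r)$ and $\alpha_i(r')=\alpha_i(r)$;
\item[(iii)] if $r(j)>w(j)$, then $r(j)$ is profitable for $j$ at $w'$.
\end{enumerate}
Condition (ii) is DM's premise that workers misreport only upwards. Condition (iii) is nontrivial updating. DM state it for the assortative rule, where it requires another worker's type to lie between $w(j)$ and $r(j)$. They motivate it by the payoff relevance of the lie, and (iii) extends it to arbitrary rules on that basis.\footnote{DM exempt the worst firm and any firm whose worker has the lowest type, which makes no difference to blocking. They also count a tie as payoff relevant even if the liar would lose it. For the assortative rule, (iii) therefore implies their Assumption 1.}

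\begin{defn}
Firm $i$ and worker $k$ \emph{block} at $(w,r)$ if $i<\sigma_k(r)$ and, at every $w'\in\Pi_i(w,r)$, worker $k$ has a higher type than the worker of $i$. The outcome is \emph{stable} if no pair blocks. A mechanism is \emph{incentive compatible} if, whenever a report $t>w(j)$ is profitable for $j$ at $w\in\W$, some pair blocks at $(w,(w_{-j},t))$.
\end{defn}

Shrinking an information set makes blocking easier. An incentive compatible mechanism therefore continues to deter lies when firms make inferences beyond (i)--(iii). The next observation explains why deterrence normally rests on the liar's own firm.

\begin{obs}\label{low}
Suppose that no worker has type $1$ in $w$, and that $r\ge w$. A firm whose worker reports truthfully belongs to no blocking pair.
\end{obs}

Indeed, for any other worker $k$, the assignment obtained from $w$ by giving $k$ type $1$ is in the firm's information set.

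\begin{prop}\label{exact}
If $n\ge3$ and $L\ge n+2$, then no announcements make $\sigma^*$ incentive compatible.
\end{prop}

\begin{proof}
Give $j_1,j_2,j_3$ the types $4,3,2$, and give the remaining workers the types $6,\dots,n+2$. By reporting $5$, worker $j_3$ moves from firm $n$ to firm $n-2$. By Observation~\ref{low}, only that firm can block, and only $j_1$ and $j_2$ prefer it to their own firms. Lowering the type of either one to $1$ gives an assignment satisfying (i)--(iii), because $j_3$ still overtakes the other. So no pair blocks.
\end{proof}

\subsection{The Loss in Sorting}

The \emph{displacement} of worker $j$ at $w$ is
\[
d_j(w)=|\sigma_j(w)-\sigma^*_j(w)|/n .
\]
For $\eta\in[0,1/2]$, let $\Delta_\eta$ be the set of distributions $\pi$ on $T$ with $|\pi(t)-1/L|\le\eta/L$ for all $t$. Under the prior $\pi$, types are independent draws from $\pi$ conditioned on being distinct. The \emph{loss} of a rule is
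\[
\Lambda_\eta(\sigma)=\max_{\pi\in\Delta_\eta}\ \E_\pi\Big[\frac1n\sum_{j\in J}d_j(w)\Big].
\]
The case $\eta=0$ is that of a known uniform prior. Throughout,
\[
\gamma=\eta+\sqrt{(\log n)/n}.
\]
Our theorems assume $L\ge n^3$. Independent draws then contain a tie with probability at most $3/(4n)$. Hence conditioning on distinct types changes the expectation of any $[0,1]$-valued function by less than $1/n$.

\section{Witness Mechanisms}\label{witness}

Three obstacles separate Example~\ref{ex2} from a mechanism. Committee members may themselves lie upwards. The worker identified as high is sent to a poor firm, so she may wish to lie downwards. Finally, a single threshold does not cover liars whose true types are above it.

\subsection{Panels and Witnesses}

Let $\U$ be an \emph{up-set} of subsets of a finite set, that is, a family closed under taking supersets. A member $k$ of $S\in\U$ is \emph{pivotal} if $S\setminus\{k\}\notin\U$. The \emph{boundary} $\partial\U$ consists of the sets in $\U$ that have a pivotal member, and $\U^\circ=\U\setminus\partial\U$. The family $\U^\circ$ is again an up-set. We write $\nu_p$ for the law of a random set that contains each element independently with probability $p$.

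A \emph{panel} is a set of workers divided into \emph{blocks}, together with a threshold $\theta$ and a list of \emph{committees}. Each committee has exactly one member from each block. Let $\U$ be the up-set of subsets of the panel that meet every committee, and let $H(r)$ be the set of panel members who report at least $\theta$. The panel \emph{passes} at $r$ if $H(r)\in\partial\U$. This means that every committee has a high report and some committee has exactly one.

\begin{defn}
A panel member $k$ is a \emph{witness} at $r$ if $H(r)\cup\{k\}\in\U$ and $k$ is the first pivotal member of $H(r)\cup\{k\}$ in the fixed order.
\end{defn}

Witnesses have four properties.
\begin{enumerate}
\item[(W1)] Whether $k$ is a witness does not depend on her own report.
\item[(W2)] If $k$ is a witness, then $H(r)\setminus\{k\}\notin\U$.
\item[(W3)] A panel that passes has a witness.
\item[(W4)] Each block contains at most one witness.
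\end{enumerate}
The first three follow directly from the definition. For (W4), suppose first that $H(r)\in\U$. By (W2), a witness belongs to $H(r)$, so she is its first pivotal member and is unique. If instead $H(r)\notin\U$, some committee misses $H(r)$. Every witness belongs to that committee, which has one member in each block.

\subsection{The Mechanism}

Divide the workers into two groups $A$ and $B$, each of size $m$, and a set $R$ of \emph{reserves}. Fix thresholds $1=\theta_0<\theta_1<\dots<\theta_K$. Each group contains disjoint panels numbered $1,\dots,K$, and panel $b$ has threshold $\theta_b$. A different reserve is attached to each block of each panel. A \emph{witness mechanism} proceeds as follows.
\begin{enumerate}
\item For $G\in\{A,B\}$, let $\beta(G)$ be the largest $b\in\{0,\dots,K\}$ such that panels $1,\dots,b$ of $G$ all pass. The \emph{cap} of $A$ is $\theta_{\beta(B)}$, and the cap of $B$ is $\theta_{\beta(A)}$.
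\item A worker's \emph{score} is the minimum of her report and her group's cap. Rank each group by decreasing score, breaking ties by the fixed order. The $a$th worker of $A$ receives firm $2a-1$, and the $a$th worker of $B$ receives firm $2a$. The reserves receive firms $2m+1,\dots,n$ in the fixed order.
\item Each witness exchanges firms with the reserve attached to her block.
\end{enumerate}
The exchanges are disjoint by (W4). Each firm is told only the report of its own worker.

\begin{prop}\label{ic}
Every witness mechanism is incentive compatible, and no report below a worker's true type is ever profitable.
\end{prop}

\begin{proof}
A reserve's report affects nothing. By (W1), a witness receives the same firm whatever she reports. By symmetry, it remains to consider a worker $j\in A$ who is not a witness. Her report affects neither the cap of $A$ nor the other scores in $A$. Her firm therefore depends on her report only through her score, and it weakly improves as the score rises. This proves the second claim.

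Now suppose that $t>x=w(j)$ is profitable for $j$ at $w$. Put $r=(w_{-j},t)$ and $i=\sigma_j(r)\le2m$. A profitable report must raise her score, so $x$ is below the cap of $A$. Let $b\ge1$ be the least index with $\theta_b>x$, and let $H$ and $\U$ refer to panel $b$ of $B$. This panel passes at $w$, and hence at $r$. By the same argument, it passes at every assignment at which $j$ has type $x$ and $t$ is profitable. Conditions (i) and (iii) thus give
\begin{equation}\label{inU}
H(w')\in\U\qquad\text{for all }w'\in\Pi_i(w,r).
\end{equation}

By (W3), the panel has a witness $k$ at $r$. Her firm has index above $2m$, so she prefers $i$. Take any $w'\in\Pi_i(w,r)$, and let $r'\ge w'$ be as in (ii). A panel member holds a firm with index above $2m$ only if she is a witness. Since $\sigma(r')=\sigma(r)$, worker $k$ is a witness at $r'$ too. By (W2), $H(r')\setminus\{k\}\notin\U$. As $H(w')\subseteq H(r')$, it follows from \eqref{inU} that $k\in H(w')$. Thus $w'(k)\ge\theta_b>x$, and $(i,k)$ blocks.
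\end{proof}

The firm reads the identity of its blocking partner from the public matching. This is why it needs no other report.

\begin{theorem}\label{upper}
There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, $L\ge n^3$ and $\eta\in[0,1/2]$, some witness mechanism has
\[
\Lambda_\eta(\sigma)\le C\gamma\log(1/\gamma).
\]
It is incentive compatible, and its truthful outcome is stable at every assignment in which no worker has type $1$.
\end{theorem}

The last sentence follows from Proposition~\ref{ic} and Observation~\ref{low}. The bound is proved in Appendix~\ref{appA}, where $\theta_b$ is chosen to cut off the top fraction $2^{-b}$ of types. Panels with higher thresholds are smaller and fail more often. Their failures cost less, however, since they pool only the few workers near the top.

\section{Arbitrary Mechanisms}\label{limits}

Pivotality is a feature of every incentive compatible mechanism. Fix a worker $j$ and types $1<x<t$, and define three sets of vectors in $T^{J\setminus\{j\}}$.
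\begin{itemize}
\item $P$ consists of the vectors $v$ with distinct entries, none equal to $1$, $x$ or $t$, such that $\sigma_j(v,t)<\sigma_j(v,x)$.
\item $U$ consists of the vectors $u$ such that $u\ge v$ for some $v\in P$.
\item $V$ consists of the vectors $u$ such that $u^k\in U$ for every $k\ne j$. Here $u^k$ is $u$ with its $k$th entry replaced by $\min\{u(k),x\}$.
\end{itemize}
Both $U$ and $V$ are closed under raising entries.

\begin{prop}\label{structure}
If the mechanism is incentive compatible, then $P\subseteq U\setminus V$.
\end{prop}

\begin{proof}
Let $v\in P$. Clearly $v\in U$. Some pair $(i,k)$ blocks when the types are $(v,x)$ and the reports are $(v,t)$. By Observation~\ref{low}, $i$ is the firm of $j$. For every $v'\in P$ with $v'\le v$, the assignment $(v',x)$ satisfies (i)--(iii), whatever the announcements. Hence $v'(k)>x$ for all such $v'$. No element of $P$ then lies below $v^k$. So $v^k\notin U$ and $v\notin V$.
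\end{proof}

A rule that sorts well must almost always give a worker a better firm when her type is much higher. The set $P$ must then have probability close to one, while being confined to the boundary of an increasing set. The next theorem quantifies this conflict.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $L\ge n^3$ and $\eta\in[0,1/2]$. For every incentive compatible mechanism, there is a prior $\pi\in\Delta_\eta$ under which the expected fraction of workers with displacement at least $1/10$ is at least $c\gamma\log(1/\gamma)$. In particular,
\[
\Lambda_\eta(\sigma)\ge\tfrac{c}{10}\,\gamma\log(1/\gamma).
\]
\end{theorem}

The proof is in Appendix~\ref{appB}. It shows that if $U$ fails with probability $\varepsilon$, then raising a random fraction $\delta$ of the types leads into $V$ with probability at least $e^{-O(\varepsilon/\delta)}$, up to a constant factor. The mechanism must tolerate such a change when $\delta$ is of order $\gamma$, because it can result from an error in the prior or from chance.

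Together, the theorems show that the least loss is $\Theta(\gamma\log(1/\gamma))$. They give the same order if $d_j$ is replaced by $d_j^q$ for any fixed $q\ge1$, since $d_j^q\le d_j$ and Theorem~\ref{lower} counts large displacements. The final result, also proved in Appendix~\ref{appB}, shows that the loss vanishes only because of nontrivial updating.

\begin{prop}\label{noupdate}
Suppose that condition (iii) is dropped, that $n$ is sufficiently large, and that $L\ge n^3$. Under the uniform prior and any incentive compatible mechanism, each worker has displacement at least $1/10$ with probability at least $1/25$.
\end{prop}

\section{Concluding Remarks}\label{concl}

Nontrivial updating alone does not implement assortative matching. In large markets with many types and an accurately known prior, it comes close, and the rate does not depend on how much is disclosed beyond each firm's own report.

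Behind the rate is the following fact about up-sets, which we have not found in the literature. It is proved at the end of Appendix~\ref{appB}.

\begin{obs}\label{cube}
Over all up-sets $\U$ on an $n$-element set, the maximum of $\nu_{1/2}(\partial\U)$ is $1-\Theta\big((\log n)^{3/2}/\sqrt n\big)$.
\end{obs}

Our results have three limitations. First, the constants are large, and the committees are very numerous and chosen at random. Second, we do not treat type sets with fewer than $n^3$ elements, apart from Propositions~\ref{exact}--\ref{structure}. Third, the truthful outcome of a witness mechanism may be blocked if some worker has type $1$, because her firm then knows that everybody else is better. Under the priors of Theorem~\ref{upper} this has probability at most $3/n^2$, and the proof of Proposition~\ref{ic} makes no use of such blocks.

\appendix
\section*{Appendix}

We use two standard inequalities. By \citet{Hoe}, a sum of $s$ independent Bernoulli variables differs from its mean by more than $y$ with probability at most $2e^{-2y^2/s}$. By \citet{Har}, the $\nu_p$-probability of an intersection of up-sets is at least the product of their probabilities.

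We take $n_0$ large enough that $\gamma\le0.6$. Then $\gamma\log(1/\gamma)\ge\gamma/2\ge1/(2\sqrt n)$, so terms of order $1/n$ are negligible.

\section{Proof of Theorem~\ref{upper}}\label{appA}

We first construct a panel that almost always passes.

\begin{lemma}\label{panel}
Let $n\ge\ell\ge25$ and $s\ge\ell\log n$ be integers. Let $2/\ell\le p\le1/2$, $0\le\eta\le1/\ell$ and $\lambda\ge1$. On $\ell$ blocks of size $s$ there is a list of committees such that, for every $q\in[(1-\eta)p,(1+\eta)p]$,
\[
1-\nu_q(\partial\U)\le\frac{C_1\lambda}{p\ell}+e^{-\lambda}+\frac4n ,
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $p_\pm=(1\pm\eta)p$, so that $p_-\ge p/2$ and $p_+\le0.6$. Since $\U$ and $\U^\circ$ are up-sets,
\begin{equation}\label{ends}
1-\nu_q(\partial\U)\le\big(1-\nu_{p_-}(\U)\big)+\nu_{p_+}(\U^\circ).
\end{equation}
Choose
\[
M=\Big\lceil\frac{2e^9\lambda}{p\ell\,(1-p_+)^\ell}\Big\rceil
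\]
committees independently, each by picking one member uniformly from every block.

For the first term of \eqref{ends}, note that $(1-p_-)/(1-p_+)\le1+2.5\eta$ and $\eta\ell\le1$. For every list, the union bound gives
\[
1-\nu_{p_-}(\U)\le M(1-p_-)^\ell\le\frac{2e^{12}\lambda}{p\ell}+e^{-p\ell/2}\le\frac{C_1\lambda}{p\ell}.
\]

For the second term, draw $S$ from $\nu_{p_+}$ and let $q_a$ be the fraction of block $a$ that lies in $S$. Consider the $\ell+1$ inequalities
\begin{equation}\label{typical}
|q_a-p_+|\le\ell^{-1/2}\quad(a=1,\dots,\ell),\qquad\Big|\sum_a(q_a-p_+)\Big|\le1 .
\end{equation}
By Hoeffding's inequality, each fails with probability at most $2e^{-2s/\ell}\le2/n^2$. So all hold with probability at least $1-4/n$.

Fix an $S$ satisfying \eqref{typical}, and put $z_a=(q_a-p_+)/(1-p_+)$. Then $|z_a|\le1/2$, $\sum_az_a\le2.5$ and $\sum_az_a^2\le6.25$. Since $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$,
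\[
\prod_a(1-q_a)=(1-p_+)^\ell\prod_a(1-z_a)\ge e^{-9}(1-p_+)^\ell .
\]
Also $\sum_aq_a\ge p\ell-1\ge p\ell/2$. A random committee therefore has exactly one member in $S$ with probability
\[
\sum_aq_a\prod_{a'\ne a}(1-q_{a'})\ge\frac{p\ell}{2}\,e^{-9}(1-p_+)^\ell\ge\frac\lambda M .
\]
If any committee has exactly one member in $S$, then $S\notin\U^\circ$. So $S\in\U^\circ$ with probability at most $e^{-\lambda}$ over the choice of the list. The expectation of $\nu_{p_+}(\U^\circ)$ is thus at most $e^{-\lambda}+4/n$, and some list achieves this bound.
\end{proof}

\noindent\textsc{Step 1: Parameters.}
Let $\gamma_0$ be a sufficiently small absolute constant. If $\gamma>\gamma_0$, any witness mechanism will do, for example one with $K=0$. Its loss is at most $1$, while $\gamma\log(1/\gamma)\ge\gamma_0/2$.

Assume now that $\gamma\le\gamma_0$. Put $\lambda=\log(1/\gamma)$ and $K=\lfloor\frac12\log_2(1/\gamma)\rfloor$, so that $\gamma\le4^{-K}\le4\gamma$. For $b=1,\dots,K$, define
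\[
\theta_b=L+1-\lfloor2^{-b}L\rfloor,\quad
p_b=\frac{\lfloor2^{-b}L\rfloor}{L},\quad
\ell_b=\Big\lfloor\frac{2^{-b/2}}{4\gamma}\Big\rfloor,\quad
s_b=\lceil\ell_b\log n\rceil .
\]
Then $2^{-b-1}\le p_b\le2^{-b}$. Under any $\pi\in\Delta_\eta$, a draw is at least $\theta_b$ with probability in $[(1-\eta)p_b,(1+\eta)p_b]$. For small $\gamma_0$ we have $25\le\ell_b\le n$, $\eta\ell_b\le1$ and
\[
p_b\ell_b\ge\frac{2^{-3b/2}}{16\gamma}\ge\frac{\gamma^{-1/4}}{16}\ge2 .
\]
Let panel $b$ of each group have $\ell_b$ blocks of size $s_b$, with the committees of Lemma~\ref{panel}. Under independent draws from any $\pi\in\Delta_\eta$, it fails to pass with probability at most
\begin{equation}\label{fail}
C_2\,2^{3b/2}\gamma\lambda ,
\end{equation}
for an absolute constant $C_2$.

Let $m=\lfloor n/2\rfloor-\sum_b\ell_b$. This leaves enough reserves for all blocks, and
\[
|R|\le1+2\sum_b\ell_b\le1+2/\gamma\le3\gamma n ,
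\]
because $\gamma^2\ge(\log n)/n$. For the same reason, panel $b$ has at most $2\ell_b^2\log n\le2^{-b}n/8$ members. The panels of one group thus use at most $n/8\le m$ workers, and the mechanism is well defined.

\medskip\noindent\textsc{Step 2: The cost of two groups.}
Fix $\pi\in\Delta_\eta$. For a worker $j\in A\cup B$, let $a_j$ be her rank by true type within her group. Put $\tau_j=2a_j-1$ if $j\in A$, and $\tau_j=2a_j$ if $j\in B$. Let $F_A,F_B,F_R$ count the workers in $A,B,R$ whose types exceed hers. Then $\sigma_j^*(w)=1+F_A+F_B+F_R$, so
\[
|\tau_j-\sigma^*_j(w)|\le|F_A-F_B|+|R|+1 .
\]
By exchangeability, the order of the workers by type is uniformly random. We may generate it from independent uniform labels in $[0,1]$. Given the label of $j$, the counts $F_A$ and $F_B$ are independent binomials with the same success probability, one with $m-1$ trials and the other with $m$. Hence $\E(F_A-F_B)^2\le m/2+1\le n$, and
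\begin{equation}\label{inter}
\E|\tau_j-\sigma^*_j(w)|\le\sqrt n+|R|+1\le5\gamma n .
\end{equation}

\medskip\noindent\textsc{Step 3: The cost of the caps.}
Let $Q_G$ count the members of group $G$ whose types are at least its cap. Ranking by score instead of by type only permutes the first $Q_G$ places of $G$. The ranks in $G$ therefore change by at most $Q_G^2$ in total.

Under independent draws, the types in $A$ are independent of $\beta(B)$. Given $\beta(B)=b$, the count $Q_A$ is binomial with mean at most $2^{-b}n$, so its second moment is at most $4^{-b}n^2+n$. For $b<K$, the event $\beta(B)=b$ requires panel $b+1$ of $B$ to fail. By \eqref{fail},
\begin{equation}\label{caps}
\frac{\E Q_A^2}{n^2}\le\frac1n+4^{-K}+\sum_{b=0}^{K-1}4^{-b}\,C_2\,2^{3(b+1)/2}\gamma\lambda=O(\gamma\lambda).
\end{equation}
The same holds for $Q_B$. Conditioning on distinct types adds at most $1/n$.

\medskip\noindent\textsc{Step 4: The total.}
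There are at most $2|R|$ reserves and witnesses, and each has displacement at most $1$. The firm of any other worker $j$ differs from $\tau_j$ by twice the change in her rank. Thus
\[
\frac1n\sum_{j\in J}d_j(w)\le\frac{2|R|}{n}+\frac1{n^2}\sum_{j\in A\cup B}|\tau_j-\sigma^*_j(w)|+\frac{2(Q_A^2+Q_B^2)}{n^2}.
\]
By \eqref{inter} and \eqref{caps}, the expectation is $O(\gamma\lambda)$, uniformly over $\pi\in\Delta_\eta$. \hfill$\square$

\section{Proof of Theorem~\ref{lower}}\label{appB}

The main step is an inequality for up-sets that does not depend on the size of the ground set.

\begin{lemma}\label{sprinkle}
Let $\U$ be an up-set, and let $0<p\le3/4$, $0<\delta<1$ and $p'=p+(1-p)\delta$. If $\nu_p(\U)\ge1-\varepsilon$ with $0<\varepsilon<1/12$, then
\[
\nu_{p'}(\U^\circ)\ge\tfrac12\,e^{-24\varepsilon/\delta}.
\]
\end{lemma}

\begin{proof}
For $Z\notin\U$, let $X(Z)=\{k\notin Z:Z\cup\{k\}\in\U\}$. For $S\in\U$, let
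\[
\varphi(S)=\sum_{k\text{ pivotal in }S}\frac1{|X(S\setminus\{k\})|}.
\]
The pairs $(S,k)$ with $k$ pivotal in $S$ correspond one-to-one to the pairs $(Z,k)$ with $Z\notin\U$ and $k\in X(Z)$. Therefore
\[
\sum_{S\in\U}\nu_p(S)\varphi(S)=\frac p{1-p}\sum_{Z\notin\U,\ X(Z)\ne\emptyset}\nu_p(Z)\le3\varepsilon .
\]
Call $S$ \emph{good} if $S\in\U$ and $\varphi(S)\le12\varepsilon$. By Markov's inequality, the good sets have $\nu_p$-probability at least $1-\varepsilon-1/4\ge1/2$.

Fix a good $S$, and draw $Y$ from $\nu_\delta$. For each pivotal $k$, let $E_k$ be the event that $Y$ meets $X(S\setminus\{k\})\setminus\{k\}$. If all these events occur, then $S\cup Y\in\U^\circ$. Indeed, deleting a pivotal member $k$ of $S$ leaves a superset of $(S\setminus\{k\})\cup\{k'\}$ for some $k'\in X(S\setminus\{k\})$, and this set is in $\U$. Deleting any other $k$ leaves a superset of $S\setminus\{k\}$, which is in $\U$.

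Since $\varphi(S)<1$, each set $X(S\setminus\{k\})$ has at least two elements. So at least half of its elements differ from $k$. With $y=\delta|X(S\setminus\{k\})|/2$, we get
\[
\Pr(E_k)\ge1-e^{-y}\ge\frac1{1+1/y}\ge e^{-1/y}.
\]
The events $E_k$ are up-sets in $Y$. By Harris's inequality, they all occur with probability at least $e^{-2\varphi(S)/\delta}\ge e^{-24\varepsilon/\delta}$. Finally, if $S$ is drawn from $\nu_p$ independently of $Y$, then $S\cup Y$ has law $\nu_{p'}$.
\end{proof}

For $1\le y\le L/2$ and $0\le\delta\le1/2$, let $\pi_{y,\delta}$ be the distribution that gives mass $(1-\delta)/L$ to each type up to $y$ and mass $\big(1+\delta y/(L-y)\big)/L$ to each higher type. Write $\pi_\delta=\pi_{\lfloor L/2\rfloor,\delta}$. Then $\pi_0$ is uniform and $\pi_\delta\in\Delta_\delta$. Moreover, $\pi_\delta$ first-order stochastically dominates every $\pi_{y,\delta}$, since it puts weakly less mass on each type up to $\lfloor L/2\rfloor$ and weakly more on each higher type.

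Fix an incentive compatible mechanism and a worker $j$. We write $\pi^\otimes$ for the law of independent draws from $\pi$ for the other workers. Let $\xi(\pi)$ be the probability that $d_j\ge1/10$ when all $n$ types are drawn independently from $\pi$.

\medskip\noindent\textsc{Step 1: Good sorting makes some lie almost always profitable.}
Let $\pi\in\{\pi_0,\pi_\eta\}$. Draw $x$ uniformly from the types in $[L/4,L/2]$, draw $t$ uniformly from the types in $[3L/4+1,L]$, and draw $v$ from $\pi^\otimes$, all independently.

For large $n$, the probability that $v$ has a repeated entry, or an entry equal to $1$, $x$ or $t$, is at most $1/n$. Each entry lies strictly between $x$ and $t$ with probability at least $1/4$. By Hoeffding's inequality, fewer than $n/5$ entries do so with probability at most $1/n$.

Outside these two events, $\sigma^*_j(v,x)-\sigma_j^*(v,t)\ge n/5$. If in addition $v\notin P$, then $\sigma_j(v,t)\ge\sigma_j(v,x)$, and so
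\[
\big[\sigma_j(v,t)-\sigma^*_j(v,t)\big]+\big[\sigma^*_j(v,x)-\sigma_j(v,x)\big]\ge n/5 .
\]
Thus $d_j\ge1/10$ at $(v,x)$ or at $(v,t)$. The ranges of $x$ and $t$ each contain at least $L/5$ types. On each range, $\pi$ is constant and has total mass at least $1/10$. Each of the two displacement events therefore has probability at most $10\,\xi(\pi)$, and
\begin{equation}\label{avg}
\E_{x,t}\big[1-\pi^\otimes(P)\big]\le20\,\xi(\pi)+2/n .
\end{equation}

Put $\varepsilon=20\,\xi(\pi_0)+20\,\xi(\pi_\eta)+4/n$. Adding \eqref{avg} for the two priors, we can fix $x$ and $t$ such that $\pi^\otimes(P)\ge1-\varepsilon$ for both. Proposition~\ref{structure} then gives
\begin{equation}\label{UV}
\pi_0^\otimes(U)\ge1-\varepsilon,\qquad\pi_0^\otimes(V)\le\varepsilon,\qquad\pi_\eta^\otimes(V)\le\varepsilon .
\end{equation}

\medskip\noindent\textsc{Step 2: Applying Lemma~\ref{sprinkle}.}
We claim that if $\varepsilon<1/24$, then
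\begin{equation}\label{key}
\pi_\delta^\otimes(V)\ge\tfrac14\,e^{-48\varepsilon/\delta}\qquad\text{for all }\delta\in(0,1/2].
\end{equation}
For each $k\ne j$, independently draw a low value uniformly from $\{1,\dots,x\}$ and a high value uniformly from $\{x+1,\dots,L\}$. For $S\subseteq J\setminus\{j\}$, let $u_S$ give the members of $S$ their high values and the others their low values. Then $\U=\{S:u_S\in U\}$ is an up-set. If $S\in\U^\circ$, then $(u_S)^k\ge u_{S\setminus\{k\}}\in U$ for every $k$, so $u_S\in V$.

Let $p=1-x/L\le3/4$ and $p'=p+(1-p)\delta$. The vector $u_S$ has law $\pi_0^\otimes$ when $S$ is drawn from $\nu_p$, and law $\pi_{x,\delta}^\otimes$ when $S$ is drawn from $\nu_{p'}$. By \eqref{UV} and Markov's inequality, $\nu_p(\U)\ge1-2\varepsilon$ with probability at least $1/2$ over the low and high values. Lemma~\ref{sprinkle} gives $\pi_{x,\delta}^\otimes(V)\ge\frac14e^{-48\varepsilon/\delta}$. Since $V$ is closed under raising entries and $\pi_\delta$ dominates $\pi_{x,\delta}$, this proves \eqref{key}.

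\medskip\noindent\textsc{Step 3: The contribution of chance.}
Let $\delta=\sqrt{(\log n)/(6n)}$, and suppose that $\varepsilon\le n^{-1/3}$. We have $\sum_{y\in T}\pi_\delta(y)^2/\pi_0(y)\le1+\delta^2$. By the Cauchy--Schwarz inequality and \eqref{UV},
\[
\pi_\delta^\otimes(V)^2\le\pi_0^\otimes(V)\,(1+\delta^2)^{n}\le n^{-1/3}\,n^{1/6}=n^{-1/6}.
\]
For large $n$, comparison with \eqref{key} yields $48\varepsilon/\delta\ge\frac1{12}\log n-\log4\ge\frac1{24}\log n$. Hence
\begin{equation}\label{chance}
\varepsilon\ge\frac{\delta\log n}{1152}.
\end{equation}
For large $n$, this inequality also holds when $\varepsilon>n^{-1/3}$.

\medskip\noindent\textsc{Step 4: The contribution of the prior.}
Let $\eta>0$, and suppose that $\varepsilon<\sqrt\eta/24$. By \eqref{UV} and \eqref{key} with $\delta=\eta$, we have $\frac14e^{-48\varepsilon/\eta}\le\varepsilon$. So $48\varepsilon/\eta\ge\log\frac1{4\varepsilon}\ge\frac12\log\frac1\eta$, that is,
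\begin{equation}\label{prior}
\varepsilon\ge\frac{\eta\log(1/\eta)}{96}.
\end{equation}
This inequality also holds when $\varepsilon\ge\sqrt\eta/24$, because $\sqrt\eta\log(1/\eta)\le1$.

\medskip\noindent\textsc{Step 5: Conclusion.}
With the convention $0\log(1/0)=0$, we have
\[
\gamma\log(1/\gamma)\le\eta\log(1/\eta)+\sqrt{(\log n)/n}\,\log n .
\]
By \eqref{chance} and \eqref{prior}, $\varepsilon\ge c_1\gamma\log(1/\gamma)$ for an absolute constant $c_1>0$. The term $4/n$ in $\varepsilon$ is negligible, and so is the effect of conditioning on distinct types. Hence there is an absolute constant $c>0$ such that, for every worker $j$,
\[
\Pr\nolimits_{\pi_0}(d_j\ge1/10)+\Pr\nolimits_{\pi_\eta}(d_j\ge1/10)\ge2c\,\gamma\log(1/\gamma).
\]
Averaging over $j$ and choosing the prior with the larger average proves the theorem. \hfill$\square$

\begin{proof}[Proof of Proposition~\ref{noupdate}]
Without (iii), the argument for Observation~\ref{low} applies to every firm, including the liar's. No lie is then blocked at an assignment without type $1$, so incentive compatibility forces $P=\emptyset$ for all $j$, $x$ and $t$. The derivation of \eqref{avg} does not use the information sets, and it now gives $\xi(\pi_0)\ge(1-2/n)/20$. Conditioning on distinct types lowers this by at most $1/n$.
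\end{proof}

\begin{proof}[Proof of Observation~\ref{cube}]
For the construction, apply Lemma~\ref{panel} with $p=1/2$, $\eta=0$, $\lambda=\log n$, $\ell=\lfloor\sqrt{n/(2\log n)}\rfloor$ and $s=\lceil\ell\log n\rceil$. The blocks use at most $n$ elements, and the remaining elements are ignored.

For the converse, let $\varepsilon=1-\nu_{1/2}(\partial\U)$, which is positive because $\emptyset\notin\partial\U$. We may assume that $\varepsilon\le n^{-1/3}$. Take $\delta=\sqrt{(\log n)/(6n)}$ and $p'=(1+\delta)/2$. Lemma~\ref{sprinkle} and the Cauchy--Schwarz inequality give
\[
\tfrac12e^{-24\varepsilon/\delta}\le\nu_{p'}(\U^\circ)\le\sqrt{\varepsilon(1+\delta^2)^n}\le n^{-1/12}.
\]
Hence $\varepsilon\ge\delta(\log n)/576$ for large $n$.
\end{proof}

\end{document}
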